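# Bregman Projections onto the Permutahedron without Uniform Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $c\in\mathbb R^n$ have $d$ distinct entries. Lim and Wright (2016) project onto the permutahedron $\mathcal{PH}(c)$ in time $O(n\log d)$ for divergences with incremental pooling, and in time $O((n\log d)\log\frac U\epsilon)$ for $\epsilon$-close solutions under general divergences, where $U$ bounds the range of the dual solution. Both results require the same convex function in every coordinate. We remove this requirement, keep the first bound, and turn the product in the second into a sum. Our deterministic algorithms take time $O(n\log d)$ for separable divergences with incremental pooling, which is optimal and covers Euclidean distance with arbitrary weights, and time $O(n\log\frac{dU}{\epsilon})$ for general separable divergences. The main tool is an amortized procedure that performs $T$ rounds of threshold tests on the dual solution in time $O(n\log d+nT)$, however much the order of the coordinates changes between tests. The results extend to signed permutahedra, and hence to the proximal operator of the sorted $\ell_1$ norm in a diagonal metric.

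## 1 Introduction

Permuting the entries of $c\in\mathbb R^n$ in all possible ways and taking the convex hull gives the permutahedron $\mathcal{PH}(c)$. Simplices, capped simplices and ranking polytopes all arise in this way, and projection onto them is a basic step in online learning and sparse regression. We study the problem

$$\operatorname*{arg\,min}_{x\in\mathcal{PH}(c)}\ \sum_{i=1}^n\Delta_{\phi_i}(x_i,z_i),\tag{1}$$

in which each coordinate has its own Bregman divergence $\Delta_{\phi_i}$.

The fast algorithms known for (1) assume *uniform* separability, $\phi_1=\dots=\phi_n$. The projection is then ordered like $z$, so a full or partial sort of $z$ leaves an Isotonic Optimization problem (Suehiro et al., 2012; Lim and Wright, 2016). Weights already destroy this property. For $c=(1,0)$ and $z=(3,2)$, the minimizer of $(x_1-z_1)^2+10(x_2-z_2)^2$ is $(0,1)$. Without uniformity, the order has to be discovered along with the solution.

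We show that this costs nothing asymptotically. Let $d$ be the number of distinct entries of $c$.

- For any separable divergence, (1) reduces exactly to Isotonic Optimization in time $O(n\log n)$, without solving any pooling equation (Theorem 5.3).
- For any separable divergence with incremental pooling, (1) is solved exactly in time $O(n\log d)$ (Theorem 5.4), and this is optimal.
- For any separable divergence, an $\epsilon$-close dual solution is found in time $O(n\log\frac{dU}\epsilon)$ (Theorem 6.1).

| Method | Divergences | Incremental `PoolV` (exact) | General ($\epsilon$-close) |
|---|---|---|---|
| Sorting, then `PAV` or `ScalingPAV` | uniform | $O(n\log n)$ | $O(n\log\frac{nU}\epsilon)$ |
| `MergeAndPool` (Lim and Wright, 2016) | uniform | $O(n\log d)$ | $O((n\log d)\log\frac U\epsilon)$ |
| Announced by Lim and Wright (2016) | uniform | | $O(n\log\frac{dU}\epsilon)$ |
| Decomposition (Groenevelt, 1991; Jegelka et al., 2013) | all separable | $O(n^2\log d)$ | $O((n\log d)\log\frac U\epsilon)$ |
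| **This work** | **all separable** | $O(n\log d)$ | $O(n\log\frac{dU}\epsilon)$ |

Table 1: Running times for (1). The decomposition bounds charge $O(n\log d)$ for each submodular minimization on $n$ elements.

Our algorithms repeatedly ask which dual coordinates lie below a threshold $\gamma$. The direct way to answer is to rank $n$ numbers against the entries of $c$, in time $O(n\log d)$. These numbers increase with $\gamma$, but they can overtake one another arbitrarily. We show that they need to be ranked accurately only where they interleave closely with $c$, and that in those places the work of earlier tests can be reused.

Section 2 fixes notation. Section 3 relates (1) to threshold tests, Isotonic Optimization and signed permutahedra. Section 4 gives the amortized procedure. Sections 5 and 6 derive the exact and approximate algorithms.

**Prior Work.** The closest work is Lim and Wright (2016), whose Theorems 5.9 and 6.3 we strengthen. They build on `PAV` (Best et al., 2000) and `ScalingPAV` (Ahuja and Orlin, 2001). They also announce the bound $O(n\log\frac{dU}\epsilon)$ for uniform divergences, deferring it to a full version, so we claim no priority for that special case. Gupta et al. (2016) give an $O(n^2)$ method for Euclidean and entropic projections onto these polytopes. The later $O(n\log n)$ methods of Blondel et al. (2020) and Moondra et al. (2021) again use uniform divergences.

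Non-uniform objectives can be minimized over any submodular base polytope by the decomposition algorithm (Fujishige, 1980; Groenevelt, 1991), which uses $O(n)$ submodular minimizations. Jegelka et al. (2013), extending an idea of Tarjan et al. (2006), reach accuracy $\epsilon$ with logarithmically many. Our outer loop is this threshold decomposition. What is new is that all its minimizations together cost as much as one, plus linear time per round. For weighted quadratics, time $O(n)$ is known on the simplex (Brucker, 1984) and $O(n\log n)$ under nested or tree constraints (Hochbaum and Hong, 1995). Those problems have only $O(n)$ constraints, and we know of no such bound for general permutahedra.

**Consequences for diagonal metrics.** Adaptive methods such as diagonal AdaGrad (Duchi et al., 2011) project in a weighted Euclidean norm whose weights change at every step. Over $\mathcal{PH}(c)$, such a step now has the same complexity as an unweighted one. The same holds for diagonally preconditioned proximal steps with the SLOPE/OWL norm (Bogdan et al., 2013; Zeng and Figueiredo, 2014); see Section 3.1.

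## 2 Preliminaries

**Permutahedra.** As in Lim and Wright (2016), $c$ is given sorted, $c_1\ge\dots\ge c_n$. Its distinct values are $t_1>\dots>t_d$, with $d\ge2$. Write $C(k)=c_1+\dots+c_k$ and $x(S)=\sum_{i\in S}x_i$. Then

$$\mathcal{PH}(c)=\{x: x(S)\le C(|S|)\text{ for all }S\subseteq[n],\ x([n])=C(n)\}.$$

For $c\ge0$, the signed permutahedron is $\mathcal{SPH}(c)=\{x:\sum_{i\in S}|x_i|\le C(|S|)\text{ for all }S\}$.

**Bregman Divergence.** Each $\phi_i$ is differentiable and strictly convex on an open interval $J_i\ni z_i$, and $\Delta_{\phi_i}(t,z_i)=\phi_i(t)-\phi_i(z_i)-\phi_i'(z_i)(t-z_i)$. We assume that (1) has a minimizer $x^*\in\prod_iJ_i$. This holds, for example, if $\mathcal{PH}(c)$ meets $\prod_iJ_i$ and $|\phi_i'|\to\infty$ at each finite endpoint of $J_i$.

Put $h_i(t)=\phi_i'(t)-\phi_i'(z_i)$ on $J_i$, with value $-\infty$ to the left of $J_i$ and $+\infty$ to the right. Let $g_i$ be the inverse of $h_i$ on the open interval $h_i(J_i)$, extended by $\inf J_i$ to the left and $\sup J_i$ to the right. The *dual solution* is $y_i^*=h_i(x_i^*)$. By strict convexity,

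$$\operatorname{sgn}(g_i(\gamma)-x_i^*)=\operatorname{sgn}(\gamma-y_i^*),\qquad \operatorname{sgn}(h_i(t)-y_i^*)=\operatorname{sgn}(t-x_i^*).\tag{2}$$

Real arithmetic, comparisons, and evaluations of $g_i$ and $h_i$ have unit cost. This is the model of Lim and Wright, whose $\nabla f_i$ is $g_i-c_i$ and whose $\texttt{PoolV}(\{i\})$ is $h_i(c_i)$.

**Definition 2.1.** *The divergence has* incremental `PoolV` *if each $h_i$ maps $J_i$ onto $\mathbb R$, and each nonempty $S\subseteq[n]$ has a constant-size summary for which the following take $O(1)$ time: forming the summary of a singleton; combining the summaries of two disjoint sets; and computing from the summary*

$$G_S(\gamma)=\sum_{i\in S}g_i(\gamma)\quad\text{or}\quad\texttt{PoolV}(S,b)=\inf\{\gamma:G_S(\gamma)\ge b\}\in[-\infty,\infty].$$

Weighted Euclidean distance, $\phi_i(t)=w_it^2/2$ with $w_i>0$, has $g_i(\gamma)=z_i+\gamma/w_i$ and summary $(\sum_Sz_i,\sum_S1/w_i)$. Shifted entropy, $\phi_i(t)=(t+\delta_i)\ln(t+\delta_i)$, has $g_i(\gamma)=(z_i+\delta_i)e^\gamma-\delta_i$ and summary $(\sum_Sz_i,\sum_S\delta_i)$. The definition of Lim and Wright mentions only `PoolV`, but all three of their examples are special cases of these two.

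**Other Notation and Tools.** Logarithms are binary, and $\log^+=\max(\log,0)$. We use three known results.

1. Selection, and hence weighted median finding, takes deterministic linear time (Blum et al., 1973).
2. After linear preprocessing of an array over a totally ordered set, the position of the extreme entry of any subarray is found in $O(1)$ time (Gabow et al., 1984).
3. `PAV` minimizes $\sum_{k=1}^mf_k(y_k)$ subject to $y_1\le\dots\le y_m$, for convex $f_k$ whose sums over intervals of indices have minimizers. It starts from singleton blocks, assigns each block a minimizer of its sum, and merges adjacent blocks that are out of order. It uses $O(m)$ operations and fewer than $2m$ block minimizations (Best et al., 2000).

## 3 Reduction to Splitting and Isotonic Optimization

The facts in this section are standard for base polytopes (see Bach, 2013). We prove them in the form we need. Let $S_\gamma=\{i:y_i^*<\gamma\}$.

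**Lemma 3.1.** *If $k=|S_\gamma|$, then $x^*(S_\gamma)=C(k)$. Moreover, $x_i^*\ge c_k$ for $i\in S_\gamma$, and $x_i^*\le c_{k+1}$ for $i\notin S_\gamma$.*

*Proof.* Let $\bar x$ assign $c_1,\dots,c_n$ to the coordinates in nondecreasing order of $y^*$. First-order optimality gives

$$0\le\langle y^*,\bar x-x^*\rangle=-\int_{\mathbb R}\big(C(|S_\gamma|)-x^*(S_\gamma)\big)\,d\gamma .$$

The integrand is nonnegative, and each set $S_\gamma$ occurs on an interval of positive length. So the integrand vanishes. The two inequalities follow from the constraints for $S_\gamma\setminus\{i\}$ and $S_\gamma\cup\{i\}$. ∎

A *bracket* is an interval $B=[l,u)$ with $-\infty\le l<u\le\infty$. Its *items* are $A=S_u\setminus S_l$, its size is $m=|A|$, and its *offset* is $r=|S_l|$. Its *segment* is $c_{r+1},\dots,c_{r+m}$, which has $d_B$ distinct values. Put $C_B(k)=C(r+k)-C(r)$. By Lemma 3.1,

$$x^*(Q)\le C_B(|Q|)\ \text{ for }Q\subseteq A,\quad\text{with equality if }Q=A\cap S_\gamma,\tag{3}$$

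and $c_{r+m}\le x_i^*\le c_{r+1}$ for $i\in A$. Call $B$ *trivial* if $d_B\le1$. All items of a trivial bracket have $x_i^*=c_{r+1}$. Disjoint brackets have disjoint segments, so any family of disjoint nontrivial brackets satisfies

$$\sum_B(d_B-1)\le d-1.\tag{4}$$

To *split* $B$ at $\gamma\in(l,u)$ is to compute $A\cap S_\gamma$ and replace $B$ by $B^-=[l,\gamma)$ and $B^+=[\gamma,u)$.

**Lemma 3.2.** *Let $S=A\cap S_\gamma$ and $k=|S|$. Let $v\in\mathbb R^A$ satisfy $v_i>x_i^*$ on $S$ and $v_i\le x_i^*$ on $A\setminus S$. Then:*

*(i) $S$ maximizes $v(Q)-C_B(|Q|)$ over $Q\subseteq A$, and every maximizer contains $S$;*

*(ii) $v_i>c_{r+k}$ on $S$, and $v_i\le c_{r+k+1}$ on $A\setminus S$.*

*Proof.* By (3),
$$v(Q)-C_B(|Q|)\le(v-x^*)(Q)\le(v-x^*)(S)=v(S)-C_B(k).$$
The second inequality is strict unless $Q\supseteq S$. Part (ii) follows from Lemma 3.1. ∎

**Lemma 3.3.** *List $A$ as $i_1,\dots,i_m$ in nondecreasing order of $y^*$, and put*
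$$f_k(\gamma)=\sup_{t\in J_{i_k}}\{\gamma t-\Delta_{\phi_{i_k}}(t,z_{i_k})\}-\gamma c_{r+k}.$$
*Then $(y^*_{i_1},\dots,y^*_{i_m})$ is the unique solution of*

$$\min\ \sum_{k=1}^mf_k(y_k)\quad\text{subject to }y_1\le\dots\le y_m.\tag{5}$$

*Proof.* Near $y^*_{i_k}$, the convex function $f_k$ is strictly convex, with derivative $g_{i_k}-c_{r+k}$. Let
$$e_k=\sum_{j\le k}f_j'(y^*_{i_j})=x^*(\{i_1,\dots,i_k\})-C_B(k).$$
By (3), $e_k\le0$, with equality if $k=m$ or $y^*_{i_k}<y^*_{i_{k+1}}$. For any feasible $y$, summation by parts gives
$$\sum_kf_k'(y^*_{i_k})(y_k-y^*_{i_k})=-\sum_{k<m}e_k(y_{k+1}-y_k)\ge0.$$
This proves optimality, and local strict convexity gives uniqueness. ∎

### 3.1 Signed Permutahedra and the Sorted $\ell_1$ Norm

Suppose that $c\ge0$ and that each $\phi_i$ is even. After flipping signs of coordinates, we may assume $z\ge0$.

**Lemma 3.4.** *The projection of $z\ge0$ onto $\mathcal{SPH}(c)$ is the coordinatewise minimum $\tilde x=\min(x^*,z)$. Its dual solution is $\tilde y=\min(y^*,0)$.*

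*Proof.* The point $\tilde x$ is feasible because $0\le\tilde x\le x^*$, and $h_i(\tilde x_i)=\tilde y_i$. For $\gamma\le0$ we have $\tilde x=x^*$ on $S_\gamma$. Hence every $x\in\mathcal{SPH}(c)$ satisfies
$$\langle\tilde y,x-\tilde x\rangle=\int_{-\infty}^0\big(C(|S_\gamma|)-x(S_\gamma)\big)\,d\gamma\ge0.\qquad∎$$

All our time bounds therefore hold for $\mathcal{SPH}(c)$. The support function of this polytope is the sorted $\ell_1$ norm $\|\cdot\|_c$. By duality, the minimizer of $\frac12\sum_iw_i(p_i-a_i)^2+\|p\|_c$ is $p_i=a_i-\tilde x_i/w_i$, where $\tilde x$ minimizes $\sum_i(x_i-w_ia_i)^2/w_i$ over $\mathcal{SPH}(c)$. Theorem 5.4 computes this point in time $O(n\log d)$.

## 4 Splitting in Amortized Linear Time

**Theorem 4.1.** *Start with the bracket $\mathbb R$. In each of $T$ rounds, let any of the current nontrivial brackets be split, each at one point, with all choices made adaptively. The splits can be performed deterministically in total time $O(n\log d+nT)$, accessing the divergence only through the functions $g_i$.*

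### 4.1 Discrepancies and Layouts

Let $v_i(\gamma)$ be $g_i(\gamma)$ clipped to $[c_n-1,c_1+1]$, with $v_i(-\infty)=c_n-1$ and $v_i(\infty)=c_1+1$. These functions are nondecreasing. By (2), $v(\gamma)$ satisfies the hypothesis of Lemma 3.2.

Fix a bracket of size $m$. It has $2m$ *entries*: its items, and its *slots* $r+1,\dots,r+m$. At $\gamma$, item $i$ has value $v_i(\gamma)$ and slot $j$ has value $c_j$. The *key* of an entry consists of its value, type and index. Keys are ordered by decreasing value. Ties put slots before items and are then broken by increasing index. This one total order also compares keys taken at different values of $\gamma$. As $\gamma$ grows, the key of an item can only move earlier, and the key of a slot stays fixed.

For $0\le s\le2m$, the *discrepancy* $D_s(\gamma)$ is the number of items minus the number of slots among the first $s$ entries in the order at $\gamma$. Put

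$$\rho_s(\gamma)=1+|D_s(\gamma)|.$$

We have $D_0=D_{2m}=0$ and $|D_s-D_{s-1}|=1$. Also, $D_s(\gamma)$ is nondecreasing in $\gamma$, because the number of items preceding any given slot is nondecreasing.

By Lemma 3.2(ii), the first $2k$ entries at $\gamma$ are exactly the entries of $B^-$, where $k=|A\cap S_\gamma|$. Thus $D_{2k}(\gamma)=0$. This suggests resolving the order finely only where the discrepancy is small.

**Definition 4.2.** *A* layout at $\gamma$ *is an array of the entries together with a set of* cuts *in $\{0,\dots,2m\}$, including $0$ and $2m$. For each cut $s$, the first $s$ places must hold the first $s$ entries of the order at $\gamma$, in any arrangement. Consecutive cuts $p<q$ bound a* cell *$(p,q]$. We write $\lambda_s$ for the length of the cell containing position $s$. The layout is* fine *if $\lambda_s\le\rho_s(\gamma)$ for all $s\in[2m]$.*

In a fine layout, every zero of $D$ is a cut. The prefix ending at such a zero consists of a set $Q$ of items and the first $|Q|$ slots. One scan computes $v(Q)-C_B(|Q|)$ for all these prefixes. By Lemma 3.2(i), the first maximizer is $A\cap S_\gamma$. So a fine layout at $\gamma$ yields the split in time $O(m)$.

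We refine layouts by lazy median splitting, as in deferred data structuring (Karp et al., 1988).

**Lemma 4.3** (`Refine`). *Any layout at $\gamma$ can be made fine in time $O\big(m+\sum_s\log^+(\lambda_s/\rho_s(\gamma))\big)$.*

*Proof.* Compute $D$ at all cuts. While some cell $(p,q]$ has length $L>\max(1,|D_p|/2)$, cut it at its median and compute $D$ at the new cut. This takes time $O(L)$.

A final cell has $L=1$, or else $|D_s|\ge|D_p|-L\ge L$ at each of its positions. So the result is fine.

If a cell containing $s$ is cut, then $\rho_s\le1+|D_p|+L\le3L$, and both parts have length at most $2L/3$. Hence $s$ lies in $O(1+\log^+(\lambda_s/\rho_s))$ cells that get cut. Charge it $O(1)$ for each. ∎

### 4.2 Reusing a Layout

The next lemma is the central step. A layout can be moved to any other value of $\gamma$ in linear time. On average, it loses resolution only where the old or the new discrepancy is large.

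**Lemma 4.4** (`Transfer`). *Given a fine layout at $\gamma_0$ and any $\gamma$, we can compute in time $O(m)$ a layout at $\gamma$ whose cell lengths satisfy*

$$\log^+\frac{\lambda_s}{\rho_s(\gamma)}\le\log^+\frac{\rho_s(\gamma_0)}{\rho_s(\gamma)}+\eta_s,\qquad\text{where }\eta_s\ge0\text{ and }\sum_s\eta_s=O(m).\tag{6}$$

*Proof.* First let $\gamma\le\gamma_0$, so that keys move only later.

*Prefixes.* For an old cut $0<s<2m$, let $\tau_s$ be the $s$th key at $\gamma_0$. It is the latest key in the cell ending at $s$, so one scan finds every $\tau_s$. Let $E_s$ be the set of entries in the first $s$ places whose keys at $\gamma$ come after $\tau_s$. All of these are items. Put $E_0=E_{2m}=\emptyset$.

Entries beyond place $s$ come after $\tau_s$ at $\gamma_0$, and hence also at $\gamma$. Removing $E_s$ from the first $s$ places therefore leaves a prefix $P_s$ of the order at $\gamma$. Its length is $\beta_s=s-|E_s|$, and

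$$D_{\beta_s}(\gamma)=D_s(\gamma_0)-|E_s|.\tag{7}$$

Preprocess the old array, with the new keys, for range queries. We can then list $E_s$ in time $O(1+|E_s|)$. To do so, find the latest key in places $1,\dots,s$. If it comes after $\tau_s$, report it and recurse on the subarrays on either side. Otherwise stop.

*Construction.* Put $s_0=2m$. While $\beta_{s_j}>0$, let $s_{j+1}$ be the largest old cut smaller than $\beta_{s_j}$. Thus

$$\beta_{s_{j+1}}\le s_{j+1}<\beta_{s_j}\le s_j.$$

The intervals $(\beta_{s_j},s_j]$ are disjoint, so $\sum_j|E_{s_j}|\le2m$. One backward scan of the cuts therefore finds the whole sequence, with its sets $E_{s_j}$, in time $O(m)$.

The set $P_{s_j}\setminus P_{s_{j+1}}$ is obtained by taking $E_{s_{j+1}}$ and the entries in places $(s_{j+1},s_j]$, and removing $E_{s_j}$. Write this set into places $(\beta_{s_{j+1}},\beta_{s_j}]$ of a new array, and use one selection to cut it at $s_{j+1}$. The total time is $O(m)$. We obtain a layout at $\gamma$ whose cuts are the numbers $s_j$ and $\beta_{s_j}$.

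*Cell lengths.* A new cell of the form $(s_{j+1},\beta_{s_j}]$ lies inside an old cell. There, (6) holds with $\eta_s=0$.

Every other new cell has the form $(\beta_q,q]$ for an old cut $q$, and has length $X=|E_q|$. For $\beta_q\le s\le q$, put $\ell(s)=D_q(\gamma_0)-(q-s)$. Discrepancies change by one at each step, so (7) gives

$$D_s(\gamma)\le D_{\beta_q}(\gamma)+(s-\beta_q)=\ell(s)\le D_s(\gamma_0).$$

Consequently,

$$\max\{\rho_s(\gamma),\rho_s(\gamma_0)\}\ge1+|\ell(s)|\qquad(\beta_q\le s\le q).\tag{8}$$

So (6) holds on this cell with $\eta_s=\log^+\big(X/(1+|\ell(s)|)\big)$. The quantity $1+|\ell(s)|$ takes each positive integer value at most twice. Hence these $\eta_s$ sum to at most $2\sum_{j=1}^X\log(X/j)=O(X)$. Summing over cells proves the lemma for $\gamma\le\gamma_0$.

For $\gamma>\gamma_0$, run the same construction with the order and the array reversed. The discrepancy of the first $s$ reversed entries is $-D_{2m-s}$. Each new cell again lies inside an old cell, or satisfies (8) at all its positions and both endpoints for an integer function $\ell$ of slope $\pm1$. The same estimate follows. ∎

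Each bracket will store fine layouts at its two endpoints. These must be passed on to its children. We identify the positions of $B^-$ with positions $1,\dots,2k$ of $B$, and those of $B^+$ with $2k+1,\dots,2m$.

**Lemma 4.5** (`Restrict`). *From fine layouts of $B$ at $l$, $\gamma$ and $u$, we can compute in time $O(m)$ fine layouts of $B^-$ and $B^+$ at their endpoints. At corresponding positions, the discrepancies $D^\pm$ of the children satisfy*

$$D_s^\pm(\gamma)=D_s(\gamma),\qquad D_s^-(l)\ge D_s(l),\qquad D_s^+(u)\le D_s(u).$$

*Proof.* If $k\in\{0,m\}$, one child is empty and the other inherits the layouts unchanged. Let $0<k<m$. At $\gamma$, we divide the array at the cut $2k$, where the discrepancy is zero.

All entries of $B^+$ come after slot $r+k$ at $\gamma$, and hence also at $l$. Let $p$ be the position of that slot in the order of $B$ at $l$. The first $p$ entries belong to $B^-$, so $p\le2k$ and $D_s^-(l)=D_s(l)$ for $s\le p$. For $p<s\le2k$, the first $s$ entries of $B^-$ include exactly $k$ slots, while those of $B$ include at least $k$. Thus $D_s^-(l)=s-2k\ge D_s(l)$.

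Delete the entries of $B^+$ from the layout at $l$. This gives a layout of $B^-$. Positions $s\le p$ still satisfy the fineness condition, since their cells have not grown. The other positions contribute at most
$$\sum_{s\le2k}\log\frac{2k}{1+2k-s}=O(k)$$
to the sum in Lemma 4.3. So `Refine` takes time $O(m)$.

At $u$, all entries of $B^-$ precede slot $r+k+1$. Let $p$ now be the position of that slot at $u$. Entries in positions $s\ge p$ belong to $B^+$, and keep their positions and discrepancies when $B^-$ is deleted. For $2k<s<p$, we have $D_s^+(u)=s-2k\le D_s(u)$, since the first $s$ entries of $B$ include at most $k$ slots. The same estimate bounds the cost of `Refine`. ∎

### 4.3 The `Split` Subroutine

**Algorithm 1** `Split`

*Input:* a bracket $[l,u)$, fine layouts at $l$ and $u$, and a point $\gamma\in(l,u)$.

1. `Transfer` both layouts to $\gamma$.
2. Bucket sort the entries by the sum of their cell numbers in the two new layouts.
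3. `Refine` the resulting layout, and scan it to find $A\cap S_\gamma$.
4. `Restrict` the layouts to $B^-$ and $B^+$.

*Proof of Theorem 4.1.* The orders of the initial bracket at $\pm\infty$ are known, since all items tie there. Its two layouts, with singleton cells, cost $O(n)$.

Both cell numbers in Step 2 are nondecreasing along the order at $\gamma$. Their sum therefore increases exactly at the cuts of either layout, and Step 2 produces the common refinement in time $O(m)$. By Lemmas 4.3–4.5, the cost of a split is at most a constant times

$$m+\sum_{s=1}^{2m}\min\Big\{\log^+\frac{\rho_s(l)}{\rho_s(\gamma)},\ \log^+\frac{\rho_s(u)}{\rho_s(\gamma)}\Big\}.\tag{9}$$

The terms $m$ total at most $nT$. It remains to bound the sums.

*Charging.* Give position $s$ of a bracket with offset $r$ the global number $p=2r+s\in[2n]$. This agrees with the identification in Lemma 4.5. Let $D_p^{\rm lo}$ and $D_p^{\rm hi}$ be the discrepancies of this position at the lower and upper endpoints of the bracket that currently contains it. By monotonicity in $\gamma$ and Lemma 4.5, $D_p^{\rm lo}$ never decreases and $D_p^{\rm hi}$ never increases.

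If $p$ passes to $B^+$, charge it the first term of the minimum in (9). A positive charge of this kind equals the drop in $\log(1+|D_p^{\rm lo}|)$ caused by the split. If $p$ passes to $B^-$, charge it the second term, which is likewise the drop in $\log(1+|D_p^{\rm hi}|)$.

Let $\mu_p$ be the least value of $\rho(\gamma)$ at position $p$ over all splits involving $p$. The absolute value of a monotone sequence is nonincreasing up to and including its last strict decrease. Initially $1+|D_p^{\rm lo}|\le n+1$, and just after the last positive charge of the first kind this quantity is at least $\mu_p$. So the charges of the first kind total at most $\log((n+1)/\mu_p)$. The same holds for the second kind. Altogether, the sums in (9) are at most

$$2\sum_{p=1}^{2n}\log\frac{n+1}{\mu_p}.\tag{10}$$

*Counting.* Slots of equal value are consecutive in every order. The order of a nontrivial bracket therefore consists of at most $2d_B+1\le5(d_B-1)$ runs of items or of slots. Along a run the discrepancy is strictly monotone, so fewer than $2j$ of its positions have $\rho\le j$.

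By (4), all the splits together have at most $5dT$ runs. Hence at most $10dTj$ positions have $\mu_p\le j$, and the $q$th smallest $\mu_p$ is at least $q/(10dT)$. It follows that (10) is at most

$$2\sum_{q=1}^{2n}\log\frac{10dT(n+1)}q=O(n\log(dT))=O(n\log d+nT).\qquad∎$$

## 5 Exact Algorithms: `Locate` and Pooling

### 5.1 Finding the Order

We locate each $x_i^*$ among $t_1,\dots,t_d$ by running $n$ binary searches together. They are coordinated by weighted medians, in the manner of Cole (1987).

Each item $i$ in a bracket $[l,u)$ keeps an interval $K_i=\{a_i,\dots,b_i-1\}$, initially $[d]$, such that

$$h_i(t_j)\ge u\ \text{ for }j<a_i,\qquad h_i(t_j)\le l\ \text{ for }j\ge b_i.\tag{11}$$

Splits preserve (11). The item is *located* when $a_i=b_i$, and we then call this index $j(i)$. By (2), $t_{j(i)}$ is the largest value of $c$ that is at most $x_i^*$. In particular, it occurs in the segment of the bracket. The *weight* of a bracket is $W=\sum_{i\in A}|K_i|$.

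**Algorithm 2** One round of `Locate`

For each nontrivial bracket $[l,u)$ of positive weight:

1. For each unlocated item $i$, let $j_i$ be a median index of $K_i$, and set $\gamma_i=h_i(t_{j_i})$.
2. Let $\gamma$ be a weighted median of the $\gamma_i$, with weights $|K_i|$. If $l<\gamma<u$, split at $\gamma$.
3. For each unlocated item $i$, let $[l',u')$ be its current bracket. If $\gamma_i\ge u'$, set $a_i=j_i+1$. If $\gamma_i\le l'$, set $b_i=j_i$.

Step 3 preserves (11) because $h_i$ is nondecreasing. Apart from the split, the work is linear in the number of unlocated items.

**Lemma 5.1.** *After $T$ rounds, every nontrivial bracket has weight at most $nd(3/4)^T$.*

*Proof.* Suppose a bracket of weight $W$ is processed. Each resulting bracket $[l',u')$ has $u'\le\gamma$ or $l'\ge\gamma$, whether or not a split took place. In the first case, each of its items with $\gamma_i\ge\gamma$ loses at least half of $K_i$. The items with $\gamma_i<\gamma$ had total weight $W_0\le W/2$. The new weight is thus at most $W_0+(W-W_0)/2\le3W/4$. The second case is symmetric. ∎

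**Lemma 5.2.** *In a bracket of weight zero, $y_i^*<y_{i'}^*$ implies $j(i)<j(i')$.*

*Proof.* Put $\gamma=y_{i'}^*$, which lies in $(l,u)$, and let $k=|S_\gamma|$. Lemma 3.1 gives $x_i^*\ge c_k\ge x_{i'}^*$. If $x_{i'}^*=c_k$, then $h_{i'}(c_k)=\gamma\in(l,u)$, contradicting (11). Hence $t_{j(i)}\ge c_k>x_{i'}^*\ge t_{j(i')}$. ∎

**Theorem 5.3.** *For any separable Bregman divergence, a permutation that sorts $y^*$ can be found deterministically in time $O(n\log n)$, using only evaluations of $g_i$ and $h_i$. Within this time, (1) reduces to the Isotonic Optimization problem (5).*

*Proof.* By Lemma 5.1, after $O(\log n)$ rounds every bracket is trivial or has weight zero. These rounds cost $O(n\log n)$ by Theorem 4.1. Sort each trivial bracket by $y_i^*=h_i(c_{r+1})$ and each other bracket by $j(i)$. Concatenate the lists in order of offset. By Lemma 5.2 this sorts $y^*$, and Lemma 3.3 applies to the bracket $\mathbb R$. ∎

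### 5.2 Incremental `PoolV` and Repeated Entries in $c$

When $d$ is small, we cannot afford to touch every item in each of $\log n$ rounds. Following Brucker (1984), we replace located items by their summaries.

**Theorem 5.4.** *For any separable Bregman divergence with incremental `PoolV`, uniform or not, the projection $x^*$ onto $\mathcal{PH}(c)$ can be computed exactly and deterministically in time $O(n\log d)$.*

*Proof.* The algorithm has three phases.

*Phase 1.* Run $T_1=\lceil2\log_{4/3}d\rceil$ rounds of `Locate`, splitting with Algorithm 1. This costs $O(n\log d)$ by Theorem 4.1.

There are always fewer than $d$ nontrivial brackets. By Lemma 5.1, after $T_1+\tau$ rounds the number $n_\tau$ of unlocated items in them satisfies

$$n_\tau\le nd^2(3/4)^{T_1+\tau}\le n(3/4)^\tau.\tag{12}$$

*Phase 2.* Discard the layouts. In each nontrivial bracket, group the located items by $j(i)$. Store the groups in an array of length $d_B$, keeping a linked list, a size and a summary for each. A newly located item joins its group in $O(1)$ time. Continue the rounds of `Locate`, but perform each split as follows.

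Take $v_i=g_i(\gamma)$, which is finite by Definition 2.1. By Lemma 3.2(ii), $A\cap S_\gamma$ is either empty or one of the nested sets
$$Q_j=\{i\in A:v_i>t_j\},\qquad t_j\text{ a value in the segment}.$$
Since $l<\gamma<u$, (11) shows that a located item lies in $Q_j$ exactly when $j\ge j(i)$. Each group is therefore entirely inside or entirely outside each $Q_j$, and its summary gives its total $v$-value.

Place each unlocated item among the $t_j$ by binary search. Prefix sums now give all $|Q_j|$ and $v(Q_j)$, and a precomputed table of $C$ gives $C_B(|Q_j|)$. By Lemma 3.2(i), the smallest maximizer of $v(Q)-C_B(|Q|)$ among $\emptyset$ and the $Q_j$ is $A\cap S_\gamma$. The groups pass whole to the children, in time $O(d_B)$.

By (4), a round that starts with $n_\tau$ unlocated items costs $O(d+n_\tau\log d)$. By (12), there are $O(\log n)$ such rounds, of total cost $O(d\log n+n\log d)$. This is $O(n\log d)$, because $\log n\le\log d+n/d$.

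*Phase 3.* In each trivial bracket, set $x_i^*=c_{r+1}$. Every other bracket has weight zero. Concatenate its groups in order of $j$, which sorts $y^*$ by Lemma 5.2. Solve (5) by `PAV`, and set $x_i^*=g_i(y_i^*)$, as Lemma 3.3 permits. The minimizer for a block with items $S$ is $\texttt{PoolV}(S,b)$, where $b$ is the sum of the corresponding entries of $c$. So the phase takes time $O(n)$.

Intermediate values of `PoolV` may be infinite, and this does no harm. Choose $R$ larger in absolute value than all $y_i^*$ and all finite block minimizers. Our run makes the same merges as `PAV` with the variables confined to $[-R,R]$, and that problem has the same unique solution. ∎

The usual leaf-counting argument shows that this bound cannot be improved.

**Proposition 5.5.** *For all $2\le d\le n$, there is a vector $c$ with $d$ distinct entries such that any computation tree with arithmetic operations and sign tests for Euclidean projection onto $\mathcal{PH}(c)$ has depth $\Omega(n\log d)$.*

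*Proof.* Let each value occur at least $\lfloor n/d\rfloor$ times. Then $\mathcal{PH}(c)$ has at least $(d!)^{\lfloor n/d\rfloor}=2^{\Omega(n\log d)}$ vertices. Each vertex is the projection of an open set of inputs, so some leaf outputs it on a set of positive measure. The output of a leaf is a rational function of $z$, which must then equal that vertex identically. Distinct vertices therefore need distinct leaves. ∎

## 6 Handling General Separable Bregman Divergences

Without incremental pooling, we ask for a dual solution that is $\epsilon$-close in the $\ell_\infty$ norm. Following Lim and Wright (2016), suppose we are given $l_0,u_0\in\epsilon\mathbb Z$ with $l_0\le y_i^*\le u_0$ for all $i$. Put $U=u_0-l_0$, and assume $U\ge\epsilon$.

**Theorem 6.1.** *For any separable Bregman divergence, the vector $\hat y$ with $\hat y_i=\epsilon\lfloor y_i^*/\epsilon\rfloor$ can be computed deterministically in time*

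$$O\Big(n\log d+n\log\frac U\epsilon\Big)=O\Big(n\log\frac{dU}\epsilon\Big),$$

*using only evaluations of the $g_i$. It satisfies $\|\hat y-y^*\|_\infty<\epsilon$ and $g_i(\hat y_i)\le x_i^*<g_i(\hat y_i+\epsilon)$.*

*Proof.* Splitting at $l_0$ and then at $u_0+\epsilon$ leaves all items in $[l_0,u_0+\epsilon)$. In each further round, split every nontrivial bracket longer than $\epsilon$ at a point of $\epsilon\mathbb Z$ nearest its midpoint. After $T=2+\lceil\log(U/\epsilon+1)\rceil$ rounds in total, every nontrivial bracket has length $\epsilon$. Its lower endpoint is then $\hat y_i$ for each of its items. By Theorem 4.1, the cost is $O(n\log d+nT)$.

For an item of a trivial bracket, (2) shows that $y_i^*<\gamma$ exactly when $g_i(\gamma)>c_{r+1}$. A separate binary search finds its $\hat y_i$ in $O(T)$ steps. The bounds on $x_i^*$ also follow from (2). ∎
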